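\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\kap}{\bm{\kappa}}

\begin{document}

\title{A Short Proof of the Rebalancing Guarantee for\\ Autonomous Mobility-on-Demand\\ via Marginal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the reduction of Solovey, Salazar and Pavone from congestion-aware routing of an Autonomous Mobility-on-Demand (AMoD) fleet to traffic assignment. It sends empty vehicles to a dummy vertex along edges with a large free-flow time $L$. Their main theorem states that the fraction of unfulfilled rebalancing requests is at most any prescribed $\delta$ once $L$ is large enough. The original proof uses Lagrange multipliers, Bernoulli's inequality and the Cauchy--Schwarz inequality. We give a two-paragraph proof that uses none of them: we move the optimal flow slightly toward a fully rebalanced one and read off the signs of the resulting terms. The same step proves the accompanying bound on the routing cost. Applied along a single cycle, it also lowers the required $L$ from order $\delta^{-2}$ to order $\delta^{-1}$, which is best possible.
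\end{abstract}

\section{Introduction}
An Autonomous Mobility-on-Demand (AMoD) system serves travel requests with a centrally controlled fleet of self-driving cars. Since demand is uneven, cars accumulate in some places and run out in others. The operator must therefore route empty cars as well as occupied ones, and both kinds contribute to congestion.

Solovey, Salazar and Pavone~\cite{SSP} showed how to hand this task to a solver for the classical Traffic Assignment Problem (TAP). They give all empty cars one artificial destination, which is reached through dummy edges leaving the vertices that lack cars. No constraint forces the right number of cars onto each dummy edge. Their main theorem~\cite[Theorem~1]{SSP} says that congestion on these edges nearly does so, provided that their free-flow time $L$ is large.

\emph{Statement of contributions:} We give a simpler proof of that theorem, under the same hypotheses and with an explicit threshold for $L$. The original argument estimates the \emph{total} dummy cost of every badly balanced flow. The linear terms of this estimate cancel, so the work lies in extracting a quadratic term. We look only at \emph{marginal} costs at the optimum. There, every overloaded dummy edge is more expensive than every underloaded one, so a step toward balance gives a saving already at first order. The proof needs no auxiliary lemma, and the cost guarantee~\cite[Corollary~1]{SSP} comes with it. As a separate addition, we use the same idea to find the optimal dependence of $L$ on $\delta$.

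\emph{Organization:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} contains the reduction and the complete new proof. Section~\ref{sec:rate}, on which that proof does not depend, treats the optimal rate. Section~\ref{sec:future} lists open questions.

\section{Related Work}\label{sec:related}
Network-flow models of AMoD have used fixed travel times~\cite{PSFR}, hard road capacities~\cite{RZHP}, and piecewise-affine approximations of the travel-time function~\cite{WB}. The reduction in~\cite{SSP} keeps the standard nonlinear function intact.

The closest work to ours is the analysis in~\cite{SSP}, which is the only proof of the theorem that we know of. It first locates the minimizer of the dummy cost by Lagrange multipliers. It then bounds the cost of each dummy edge by Bernoulli's inequality, expands the sum, and passes from squared deviations to the $\ell_1$ norm by Cauchy--Schwarz. The cost guarantee is derived afterwards from the Lagrange lemma. We keep three things from that analysis: a fully rebalanced flow as a reference, its road cost as an upper bound, and the fact that the deviations sum to zero.

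The dummy cost can be viewed as a penalty function. The general convergence theory of penalty methods~\cite{FM} offers another route to the theorem, but it still requires the minimizer of the dummy cost to be identified, adds a compactness argument, and yields no threshold. For quadratic penalties, errors inversely proportional to the penalty weight are classical under regularity assumptions~\cite{Polyak}.

Our tools are also classical. Marginal costs in traffic assignment go back at least to~\cite{BMW}, and the first-order condition we use is the variational inequality of~\cite{Smith,Dafermos}. Testing such a condition against a point that satisfies the penalized constraint is a standard device for variational inequalities~\cite{KS}. Section~\ref{sec:rate} uses the negative-cycle test for minimum-cost flows~\cite{Klein,AMO}. Our contribution is their application to this reduction.

\section{Preliminaries}\label{sec:prelim}
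We follow the model and notation of~\cite{SSP}. Roads form a finite directed graph $G=(V,E)$. An edge $(i,j)$ has a capacity $\kappa_{ij}>0$ and a free-flow time $\phi_{ij}>0$. Under a flow $x\geq 0$, its travel time is the Bureau of Public Roads (BPR) function
\[
c_{ij}(x)=\phi_{ij}\bigl(1+0.15\,(x/\kappa_{ij})^4\bigr).
\]
Its \emph{marginal cost} is the derivative of $x\,c_{ij}(x)$, namely
\begin{equation}\label{eq:marginal}
\bar c_{ij}(x)=\phi_{ij}\bigl(1+0.75\,(x/\kappa_{ij})^4\bigr).
\end{equation}

\subsection{Traffic Assignment}
Demand is a finite set $OD$ of requests $(\lambda_m,o_m,d_m)$ with $\lambda_m>0$. An \emph{assignment} $\x$ gives each request a nonnegative flow on the edges, whose net outflow is $\lambda_m$ at $o_m$, $-\lambda_m$ at $d_m$, and zero elsewhere. We write $x_{ij}$ for the total flow on $(i,j)$.

\begin{definition}
TAP asks for an assignment that minimizes
\[
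F_E(\x)=\sum_{(i,j)\in E}x_{ij}\,c_{ij}(x_{ij}).
\]
\end{definition}

Assignments form a convex set because the constraints are linear, and $F_E$ is convex because~\eqref{eq:marginal} is increasing.

\subsection{Autonomous Mobility-on-Demand}
Passenger trips leave at vertex $i$ a net surplus of
\[
r_i=\sum_{m:\,d_m=i}\lambda_m-\sum_{m:\,o_m=i}\lambda_m
\]
cars. Let $S=\{i:r_i<0\}$ be the set of vertices with a shortage. The $r_i$ sum to zero, so the total rebalancing demand is
\[
R=\sum_{i:\,r_i>0}r_i=\sum_{i\in S}(-r_i).
\]

\begin{definition}
AMoD asks for an assignment, together with a nonnegative flow of empty cars having net outflow $r_i$ at every vertex $i$, such that $F_E$ of the combined flow is minimal.
\end{definition}

\subsection{Discussion}
We assume, as~\cite{SSP} does implicitly, that $R>0$ and that the AMoD instance is feasible. No further connectivity of $G$ is required. The constants $0.15$ and $4$ are those of the original proof, and Remark~\ref{rem:general} covers other values.

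\section{AMoD as TAP}\label{sec:main}
In this section we recall the reduction of~\cite{SSP} and prove its two guarantees.

\subsection{The construction}
Add to $G$ a vertex $n$ and the dummy edges $\bar E=\{(i,n):i\in S\}$, and put $E'=E\cup\bar E$. The edge $(i,n)$ has a BPR cost with $\kappa_{in}=-r_i$ and $\phi_{in}=L>0$. For each $i$ with $r_i>0$, add the request $(r_i,i,n)$. From now on, assignments refer to this enlarged TAP instance. Its objective $F_{E'}=F_E+F_{\bar E}$ is the sum of the \emph{road cost} and the \emph{dummy cost}.

No edge leaves $n$, so every assignment satisfies
\begin{equation}\label{eq:sum}
\sum_{i\in S}x_{in}=R=\sum_{i\in S}\kappa_{in}.
\end{equation}
Write $\x_{\bar E}=(x_{in})_{i\in S}$ and $\kap=(\kappa_{in})_{i\in S}$. By~\eqref{eq:sum}, the total shortfall on the dummy edges equals the total overload. The fraction of unfulfilled rebalancing requests is therefore $\|\x_{\bar E}-\kap\|_1/(2R)$.

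Assignments with $\x_{\bar E}=\kap$ represent the feasible AMoD solutions. As in~\cite{SSP}, let $\x^0$ be one of least road cost. Then $F_E(\x^0)$ is the AMoD optimum, which is positive and does not depend on $L$.

\subsection{Analysis}
The following is Theorem~1 of~\cite{SSP}, with a threshold made explicit.

\begin{theorem}[Almost complete rebalancing]\label{thm:main}
Let $\delta\in(0,1]$ and
\[
L>L_\delta:=\frac{F_E(\x^0)}{0.75\,R\,\delta^2}.
\]
Then every assignment $\x^*$ that minimizes $F_{E'}$ satisfies $\|\x^*_{\bar E}-\kap\|_1/(2R)\leq\delta$.
\end{theorem}

\begin{proof}
Put $u_i=x^*_{in}/\kappa_{in}$. Move along the assignments $(1-t)\x^*+t\x^0$, $t\in[0,1]$, and consider the rates of change at $t=0$. By convexity, the road cost rises at a rate of at most $F_E(\x^0)-F_E(\x^*)$. By~\eqref{eq:marginal}, the dummy cost falls at the rate
\begin{multline*}
\sum_{i\in S}(x^*_{in}-\kappa_{in})\,L\,(1+0.75\,u_i^4)\\
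=0.75\,L\sum_{i\in S}(x^*_{in}-\kappa_{in})(u_i^4-1),
\end{multline*}
where the equality holds because the differences $x^*_{in}-\kappa_{in}$ sum to zero. In each term on the right, both factors have the sign of $u_i-1$. Since $\x^*$ is optimal, the fall cannot exceed the rise:
\begin{equation}\label{eq:key}
0.75\,L\sum_{i\in S}|x^*_{in}-\kappa_{in}|\,|u_i^4-1|\leq F_E(\x^0)-F_E(\x^*).
\end{equation}

Suppose that $\|\x^*_{\bar E}-\kap\|_1>2\delta R$. The edges with $|u_i-1|\leq\delta$ contribute at most $\sum_i\delta\kappa_{in}=\delta R$ to this norm. The others thus contribute more than $\delta R$, and each of them has $|u_i^4-1|\geq|u_i-1|>\delta$. Hence the left side of~\eqref{eq:key} exceeds $0.75\,L\,\delta^2R>F_E(\x^0)$, which is impossible as $F_E(\x^*)\geq0$.
\end{proof}

The cost guarantee needs no further estimate.

\begin{corollary}[Road cost at most the optimum]\label{cor:cost}
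For every $L>0$ we have $F_E(\x^*)\leq F_E(\x^0)$, and the inequality is strict unless $\x^*_{\bar E}=\kap$.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:key} was derived without any condition on $L>0$. Its left side is nonnegative and vanishes only if $\x^*_{\bar E}=\kap$.
\end{proof}

Corollary~1 of~\cite{SSP} states the strict inequality without this exception, but the exception is needed. If $\x^*_{\bar E}=\kap$, as always happens when $|S|=1$, the two costs are equal by the choice of $\x^0$.

\begin{remark}[The constant]\label{rem:constant}
The theorem in~\cite{SSP} asserts only that $L_\delta$ exists. Its proof gives the value $|S|\,F_E(\x^0)/(2.4R\delta^2)$, which is larger than ours whenever $|S|\geq4$. To improve on it for every $|S|$, one may finish from~\eqref{eq:key} by Cauchy--Schwarz instead of counting. The sum in~\eqref{eq:key} is at least
\[
\sum_{i\in S}\frac{(x^*_{in}-\kappa_{in})^2}{\kappa_{in}}\geq\frac{\|\x^*_{\bar E}-\kap\|_1^2}{R},
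\]
so $L_\delta=F_E(\x^0)/(3R\delta^2)$ suffices.
\end{remark}

\begin{remark}[Other cost functions]\label{rem:general}
Let $F_E$ be nonnegative, convex and differentiable. Let the dummy edges have marginal costs $L\,g(x/\kappa_{in})$, where $g$ is nondecreasing and
\[
\gamma:=\min\{g(1+\delta)-g(1),\;g(1)-g(1-\delta)\}>0.
\]
With $g(u_i)-g(1)$ in place of $0.75(u_i^4-1)$, the same proof works for all $L>F_E(\x^0)/(\gamma\delta R)$. This covers BPR functions with any positive coefficient and exponent. It also covers the BPR function continued along its tangent beyond five times the capacity, the point at which the implementation in~\cite{SSP} linearizes it.
\end{remark}

\section{The Optimal Rate}\label{sec:rate}
The authors of~\cite{SSP} observe that their threshold is conservative in experiments, and they leave a better estimate to future work. In this section we determine its dependence on $\delta$.

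We use the flow decomposition theorem~\cite[Theorem~3.5]{AMO}. It states that a nonnegative flow on a directed graph, possibly with parallel edges, is a sum of positive flows on simple directed cycles and paths, where each path leads from a vertex of positive net outflow to one of negative net outflow.

\subsection{Upper bound}
The proof of Theorem~\ref{thm:main} moves along all of $\x^0-\x^*$. Moving along just one cycle of the difference gives a guarantee at each vertex. Let
\[
\Lambda=R+\sum_m\lambda_m,\qquad D=\sum_{(i,j)\in E}\bar c_{ij}(\Lambda).
\]
Neither quantity depends on $L$.

\begin{theorem}[Linear threshold at every vertex]\label{thm:rate}
Let $\delta\in(0,1]$ and $L>D/(0.75\,\delta)$. Then every minimizer $\x^*$ of $F_{E'}$ satisfies $x^*_{jn}\geq(1-\delta)\kappa_{jn}$ for all $j\in S$. In particular, the unfulfilled fraction is at most $\delta$.
\end{theorem}

\begin{proof}
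In $\x^*$ no request sends flow around a cycle, since deleting that flow would lower the cost. Each request thus decomposes into simple paths, and no edge carries more than $\Lambda$.

Let $u_i$ be as before, and fix $j\in S$ with $u_j<1$; for the other vertices there is nothing to prove. Let $\z^*$ and $\z^0$ be the total flows of the requests bound for $n$ in $\x^*$ and $\x^0$. Only these requests use dummy edges. The difference $\z^0-\z^*$ has zero net outflow everywhere and is positive on $(j,n)$. After reversing the edges on which it is negative, we can therefore decompose it into simple cycles, one of which contains $(j,n)$. This cycle leaves $n$ along a reversed dummy edge $(i,n)$, so $u_i>1$.

Add $t$ to $\z^*$ on the unreversed edges of the cycle, and subtract $t$ on the reversed ones. On the latter $z^*_e>z^0_e\geq0$, so for small $t>0$ the result is nonnegative, with unchanged net outflows. Decompose it, give each path to the request bound for $n$ from its first vertex, and give any cycles to one of these requests. Together with the passenger flows of $\x^*$, this is an assignment.

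At $t=0$ its road cost rises at a rate of at most $D$. Optimality of $\x^*$ gives
\[
0\leq D+0.75\,L\,(u_j^4-u_i^4)\leq D-0.75\,L\,(1-u_j),
\]
and hence $1-u_j<\delta$.
\end{proof}

\subsection{A matching example}
Take vertices $s,a,b$ and edges $(a,s),(b,s),(s,a),(s,b)$ of capacity $1$. All free-flow times are $1$, except $\phi_{sb}=2$. The requests are $(1,a,s)$ and $(1,b,s)$, so $R=2$ and $\kappa_{an}=\kappa_{bn}=1$.

At the optimum, passengers use only $(a,s)$ and $(b,s)$. The empty cars split into $1+\eta$ on the route $s,a,n$ and $1-\eta$ on the route $s,b,n$, leaving a fraction $|\eta|/2$ unfulfilled. By Theorem~\ref{thm:main}, $\eta\to0$ as $L\to\infty$. For large $L$ both routes are thus in use, and their marginal costs agree. With $g(u)=1+0.75u^4$, this reads $(L+1)g(1+\eta)=(L+2)g(1-\eta)$, or
\[
6L\eta(1+\eta^2)=2g(1-\eta)-g(1+\eta).
\]
The right side tends to $7/4$, so the unfulfilled fraction is asymptotic to $7/(48L)$. The order $\delta^{-1}$ in Theorem~\ref{thm:rate} therefore cannot be improved.

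\section{Discussion and Future Work}\label{sec:future}
Both guarantees for the reduction of Solovey, Salazar and Pavone follow from inequality~\eqref{eq:key}, which says that a small step toward full rebalancing cannot improve an optimal assignment. The only properties of the dummy edges behind it are that their marginal costs increase with the load and coincide at capacity.

Two questions remain. The constant $D$ charges every road for the entire demand, so Theorem~\ref{thm:rate} has the right order in $\delta$ but does not give a practical value of $L$. A realistic bound that can be computed in advance would be useful. In addition, our results, like those of~\cite{SSP}, concern exact minimizers. It would be of interest to know how $L$ should be chosen for a fixed number of Frank--Wolfe iterations.

\end{document}
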